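# Nonparametric regression after dimension reduction: the kernel window is a fresh sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on many predictors is often done in two steps with one sample: a linear reduction is estimated, and the response is then smoothed on the reduced predictors. Existing theory justifies this when the estimated reduction converges quickly to a true one. We show that no convergence is needed if the reduction is computed from sample moments. For any rule that maps the moments to a shrinking kernel window, the observations in that window are asymptotically indistinguishable, in total variation, from those of a second, independent sample. The usual confidence interval therefore remains valid when the dimension is overestimated or the directions are weakly identified. For reductions computed from the design and $k$ linear statistics of the responses, we give a finite-sample bound of order $\sqrt{\ell\log(ek/\ell)}$, where $\ell$ is the total leverage of the window. Partial least squares attains this bound up to a constant factor.

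## 1 Introduction

Kernel estimators of $\eta(x)=E(Y\mid X=x)$ deteriorate quickly with the dimension $p$ of $X$. Sufficient dimension reduction (SDR) addresses this by replacing $X$ with a few linear combinations $\beta_0X$ that determine the regression. Many common estimators of $\beta_0$ are computed from sample moments. Examples are least squares, sliced inverse regression (SIR, [1]), sliced average variance estimation (SAVE, [2]), principal fitted components (PFC, [3]) and partial least squares (PLS). The same observations are then used again for smoothing.

Forzani, Rodriguez and Sued [4] study this practice. Their theorem states that, for a $\sqrt n$-consistent $\hat\beta$, the Nadaraya–Watson estimator based on $\hat\beta X$ is asymptotically equivalent to the oracle estimator based on $\beta_0X$. For a one-dimensional reduction they also assume that the bandwidth $h$ satisfies $nh^2\to\infty$. An early result of this kind is in [5], and general theories of smoothing on estimated covariates are in [6, 7]. In these results on local smoothing, the first-step error is of smaller order than the bandwidth. The estimated window and the oracle window then contain nearly the same observations.

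This requirement fails in ordinary situations. A test for the dimension at a fixed level keeps too many directions with positive limiting probability, and the extra directions need not converge. With a weak signal, even the leading direction may be inconsistent. In parametric problems, naive inference is distorted by dimension reduction [8] and by model selection [9]. The known remedies widen the intervals [10], adjust for the selection event [11], or split the sample [12].

We ask a question that involves no oracle. A kernel estimator uses only the observations in a thin slab, and those observations helped to position the slab. *Can one tell, by looking at them, that they were used for this?*

The main goal of this paper is to show that, for moment-based reductions, one cannot, and to find how many moments may be used before this changes. With a fixed number of moments, the selected window is asymptotically a fresh sample under any measurable selection rule. With a growing number of linear statistics, the distance from a fresh sample is controlled by the sum of the leverages in the window.

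The closest probabilistic results are the conditional limit theorems of [13–16]. They condition on a fixed number of sums and study coordinates or statistics specified in advance. Here the window is an arbitrary function of the conditioning value, and our second result holds for any number of constraints. To our knowledge, neither statement has appeared before. As in [13, 14], the first proof rests on a local limit theorem. The second takes from the entropic central limit theorem [17, 18] the idea of combining a projection of scores with a Poincaré inequality. Its last step is a selection bound in the spirit of [19].

Section 2 defines the estimator and its window. Section 3 gives the assumptions and main results. Section 4 shows which reduction methods are covered, and Section 5 works out three models. The proofs are in the Appendix.

## 2 Estimating the regression function after a moment-based reduction

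Let $Z_i=(X_i,Y_i)\in\mathbb R^{p+1}$, $i\le n$, be independent with common law $P_n$, which may depend on $n$. A *reduction* is a matrix $\beta\in\mathbb R^{d\times p}$ with orthonormal rows. For each $d$, fix a bounded kernel $K$ on $\mathbb R^d$ that vanishes outside the unit ball.

Given a point $x_0$, a reduction $\hat\beta$ with $\hat d$ rows and a bandwidth $\hat h$, put
$$
K_i=K\!\left(\frac{\hat\beta(X_i-x_0)}{\hat h}\right),\qquad
\hat\eta=\frac{\sum_iK_iY_i}{\sum_iK_i},\qquad
\hat s^2=\frac{\sum_iK_i^2(Y_i-\hat\eta)^2}{(\sum_iK_i)^2}. \tag{1}
$$
The usual confidence interval is $\mathcal C_n=[\hat\eta\pm z_{1-\alpha/2}\,\hat s]$. It makes no allowance for the first step.

Let $T$ be a Borel map from $\mathbb R^{p+1}$ to $\mathbb G=\mathbb Z^{k_1}\times\mathbb R^{k_2}$, let $k=k_1+k_2$, and put
$$
S_n=\sum_{i=1}^nT(Z_i).
$$
The integer coordinates accommodate slice counts. We call $(\hat d,\hat\beta,\hat h)$ *moment-based* if it is a Borel function of $S_n$. The function may depend on $n$ and need not be continuous.

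For a Borel set $A$, let $\mathcal D(A)$ be the list $(Z_1,\dots,Z_n)$ with every $Z_i\notin A$ replaced by a blank. Define $\mathcal D'(A)$ in the same way from an independent copy $Z_1',\dots,Z_n'$ of the sample. For a moment-based choice, the quantities in (1) are functions of $(S_n,\mathcal D(\hat A))$, where
$$
\hat A=\{(x,y):\|\hat\beta(x-x_0)\|\le\hat h\} \tag{2}
$$
is the *window*. An analyst who had a second sample for the smoothing step would use $(S_n,\mathcal D'(\hat A))$ instead.

We compare the two through $d_{TV}(U,V)=\sup_B|\Pr(U\in B)-\Pr(V\in B)|$. For two pairs with the same first coordinate, this equals the expected total variation distance between the conditional laws of their second coordinates.

## 3 Assumptions and main results

### 3.1 The window as a fresh sample

In this subsection and the next, $p$ and $T$ are fixed. Let $\lambda$ be the product of counting measure and Lebesgue measure on $\mathbb G$. We assume the following about the moments.

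- **M.1** $P_n\to P$ in total variation, and $\|T\|^2$ is uniformly integrable under $\{P_n\}$.
- **M.2** Under $P$, the law of $S_r$ is not singular with respect to $\lambda$ for some $r$. Also, $|Ee^{iu^TT(Z)}|<1$ for every nonzero $u\in[-\pi,\pi]^{k_1}\times\mathbb R^{k_2}$.

For a fixed law, M.1 says that $E\|T\|^2<\infty$. Condition M.2 excludes artificial sums that encode the whole sample. It is verified for the usual methods in Section 4.

**Theorem 1.** *Assume M.1 and M.2. Let $\hat A=A_n(S_n)$, where $\{(s,z):z\in A_n(s)\}$ is Borel. If $P_n(\hat A)\to0$ in probability, then*
$$
d_{TV}\big\{(S_n,\mathcal D(\hat A)),\ (S_n,\mathcal D'(\hat A))\big\}\longrightarrow0 .
$$

The theorem assumes no regression model, and the window may shrink at any rate. Since the distance is total variation, it applies to every procedure computed from $S_n$ and the window. This includes local polynomials, local quantiles, density estimates and bootstraps that resample within the window. It also covers nonlinear reductions and points $x_0$ chosen from the moments.

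For fixed $\beta$, a kernel average is asymptotically independent of $S_n$ by the ordinary central limit theorem. That fact does not imply Theorem 1. Kernel averages decorrelate when $\beta$ moves by much more than $h$, so there is no tight process in $\beta$ into which $\hat\beta$ can be substituted.

### 3.2 Asymptotic normality without consistency

Let $\mathcal B$ be a Borel set of candidate reductions, possibly of different dimensions. Write
$$
\xi_\beta(w)=E(Y\mid\beta X=w),\qquad \theta(\beta)=\xi_\beta(\beta x_0).
$$
We use uniform versions of the standard smoothing conditions. There are constants $c,C,\delta>0$ and an integer $q\ge2$ such that the following hold for all $n$, all $\beta\in\mathcal B$ and all $w$ with $\|w-\beta x_0\|<c$.

- **A.1** $\beta X$ has a density with $f_\beta(w)\ge c$. The functions $f_\beta$ and $\xi_\beta$ are of class $C^q$, with derivatives of orders $0,\dots,q$ bounded by $C$.
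- **A.2** $\operatorname{var}(Y\mid\beta X=w)\ge c$ and $E(|Y|^{2+\delta}\mid\beta X=w)\le C$.
- **K.1** $\int K=1$, and the moments of $K$ of orders $1,\dots,q-1$ vanish.

The next condition is needed only to pass from $\theta(\hat\beta)$ to $\eta(x_0)$.

- **A.3** $E(\|X\|^2\mid\beta X=w)\le C$. For some reduction $\beta_0$, some numbers $a_n\ge 0$ and all $x$,
$$
|\eta(x)-\eta(x_0)|\le a_n\big\{\|\beta_0(x-x_0)\|+\|\beta_0(x-x_0)\|^2\big\}.
$$

Let $\Delta(\beta)=\|\beta_0-\beta_0\beta^T\beta\|$, in operator norm. This measures the part of $\beta_0$ that $\beta$ misses. Adding directions to $\beta$ cannot increase it.

**Theorem 2.** *Assume M.1, M.2, A.1, A.2 and K.1. Let $(\hat d,\hat\beta,\hat h)$ be moment-based with $\Pr(\hat\beta\in\mathcal B)\to1$. Suppose that $n\hat h^{\hat d}\to\infty$ and $n\hat h^{\hat d+2q}\to0$ in probability. Then*
$$
\sup_t\left|\Pr\left(\frac{\hat\eta-\theta(\hat\beta)}{\hat s}\le t\ \Big|\ S_n\right)-\Phi(t)\right|\overset{P}{\longrightarrow}0. \tag{3}
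$$
*If A.3 also holds and $a_n\Delta(\hat\beta)\sqrt{n\hat h^{\hat d}}\to0$ in probability, then (3) holds with $\eta(x_0)$ in place of $\theta(\hat\beta)$. In particular, $a_n\Delta(\hat\beta)=O_P(n^{-1/2})$ suffices.*

Thus $\mathcal C_n$ is a valid interval for the regression on the selected predictors, even conditionally on everything used to select them. The quality of the reduction matters only for how close that target is to $\eta(x_0)$.

### 3.3 A finite-sample bound

We now let $p$ and the number of moments be arbitrary. Write $\mathbb X$ for the $n\times p$ design matrix and $\mathbb Y$ for the vector of responses. Let $H=H(\mathbb X)$ be an $n\times n$ orthogonal projection of rank at most $k$, where $k\ge 1$. The main example is the hat matrix of a linear regression.

The analyst may use all of $\mathbb X$ and the fitted values $H\mathbb Y$ to choose a set of indices $I\subset\{1,\dots,n\}$. The *total leverage* of this set is
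$$
\hat\ell=\sum_{i\in I}H_{ii}.
$$
Given $\mathbb X$, let $\mathbb Y'$ be an independent copy of $\mathbb Y$. We assume the following for every $x$.

- **L.1** Given $X=x$, the response has a density $e^{-V_x}$ on $\mathbb R$, with $V_x\in C^2$ and $|V_x''|\le L$.
- **L.2** $\operatorname{var}\{g(Y)\mid X=x\}\le C_P\,E\{g'(Y)^2\mid X=x\}$ for all smooth $g$.

These conditions do not restrict $\eta$ or the design. They hold if $Y=\eta(X)+\sigma(X)\varepsilon$, where $\sigma$ is bounded away from $0$ and $\infty$ and $\varepsilon$ is an independent normal or logistic error. They persist when a bounded function with bounded second derivative is added to the log-density. For homoscedastic normal errors, $C_PL=1$.

**Theorem 3.** *Assume L.1 and L.2. For every $n$, every measurable rule $I=I(\mathbb X,H\mathbb Y)$ and every $0<\ell\le1/2$,*
$$
d_{TV}\big\{(\mathbb X,H\mathbb Y,\mathbb Y_I),\ (\mathbb X,H\mathbb Y,\mathbb Y'_I)\big\}
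\le\Pr(\hat\ell>\ell)+\frac72\sqrt{C_PL\;\ell\,\log\frac{ek}{\ell}} . \tag{4}
$$

The quantity $\hat\ell$ can be computed from the data. For the interval of Section 2 we obtain the following.

**Corollary 4.** *Assume L.1 and L.2 with constants independent of $n$, and let $K\ge0$. Let $\hat\beta$, $\hat h$ and $x_0$ be functions of $(\mathbb X,H\mathbb Y)$, and put $I=\{i:K_i>0\}$. Suppose that*
$$
\hat\ell\log(ek/\hat\ell)\overset{P}{\longrightarrow}0 \tag{5}
$$
*and that $\max_iK_i^2/\sum_jK_j^2\to0$ in probability. Then $\liminf\Pr(\bar\eta\in\mathcal C_n)\ge1-\alpha$, where $\bar\eta=\sum_iK_i\eta(X_i)/\sum_iK_i$.*

Suppose the leverages are of order $k/n$ and the window holds about $nh^d$ observations. Then (5) reads
$$
k\,h^d\log(1/h)\to0 .
$$
Up to a logarithm, the first step may therefore use $h^{-d}$ linear statistics in any way at all.

### 3.4 Sharpness

The first PLS direction shows that (4) and (5) cannot be improved in general. Let $X\sim N(0,I_p)$ and $Y\sim N(0,1)$ be independent, so that $\eta\equiv0$. Take $k=p=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. Let $H$ be the hat matrix of $\mathbb X$, let $\hat\beta=\mathbb Y^T\mathbb X/\|\mathbb X^T\mathbb Y\|$, and use the uniform kernel.

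**Proposition 5.** *Compute (1) with bandwidth $h_n\le1$ at a point $x_0$ with $\hat\beta x_0=w_n$, where $h_n$ and $w_n$ are nonrandom. Put $\tau_n=\Phi(w_n+h_n)-\Phi(w_n-h_n)$. If $h_n/w_n\to0$ and $n\tau_n/\log n\to\infty$, then*
$$
\hat\ell=\{1+o_P(1)\}\,p\tau_n,\qquad
\frac{\hat\eta}{\hat s}=N_n+\{1+o_P(1)\}\,w_n\sqrt{p\tau_n},
$$
*where $N_n$ converges in law to $N(0,1)$.*

First take $h_n=1$ and $w_n\to\infty$. Then $w_n^2\sim2\log(1/\tau_n)$, so the shift equals
$$
\{1+o_P(1)\}\sqrt{2\hat\ell\log(ek/\hat\ell)} .
$$
In this family, the coverage tends to $1-\alpha$ if and only if (5) holds.

Moreover, choose $w_n$ so that $p\tau_n\log(1/\tau_n)\to b>0$. The statistic then tends to $N(\sqrt{2b},1)$, while with fresh responses it tends to $N(0,1)$. The distance in (4) is thus asymptotically at least $2\Phi(\sqrt{b/2})-1$, which is about $\sqrt{b/\pi}$ for small $b$. The upper bound is $3.5\sqrt b$.

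Next let $x_0$ be an independent draw of $X$, with $h_n\to0$ and $nh_n/\log n\to\infty$. Then $w=\hat\beta x_0$ is standard normal and independent of the sample. Given $w$, the shift is asymptotic to $w\sqrt{2\Phi'(w)\,ph_n}$. The coverage tends to $1-\alpha$ if and only if $ph_n\to0$, and it tends to zero if $ph_n\to\infty$.

## 4 Moment-based reductions

The following proposition verifies M.2.

**Proposition 6.** *Let $C_1,\dots,C_m$ be a partition of $\mathbb R^{p+1}$ into sets of positive $P$-probability. Let $U$ be a subvector of $Z$ that has a density given $Z\in C_j$, for each $j$. Let $t_j$ be a vector of polynomials whose components, together with the constant $1$, are linearly independent. Then M.2 holds for*
$$
T=\big((1_{C_j})_{j<m},\ (1_{C_j}\,t_j(U))_{j\le m}\big).
$$

With $U=X$, fixed slices of $Y$ and monomials of degrees one and two, this covers SIR and SAVE for continuous or categorical responses. With $U=(X,Y)$, it covers least squares, PLS, principal Hessian directions, and PFC with a piecewise polynomial basis.

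Any further decision made from these moments is also covered. Examples are tests and information criteria for the dimension, sparse versions of the methods, a choice among methods, and rule-of-thumb bandwidths.

Theorem 3 applies with $k=p+1$ to least squares, ridge regression, the lasso, forward selection, and PLS with any number of components. Their tuning parameters may be chosen by minimizing the $v$-fold cross-validation error of the linear fit, at the price of taking $k=v(p+1)$. Indeed, apart from the common term $\|\mathbb Y\|^2$, that error depends on the responses only through the within-fold sums of $Y_i$ and $X_iY_i$.

The results do not cover first steps that themselves use local fits, such as minimum average variance estimation or cross-validation of the kernel estimator. Nor do they cover slices defined by sample quantiles. In particular, Theorem 2 does not contain the theorem of [4], which concerns arbitrary $\sqrt n$-consistent estimators.

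## 5 Applications to sufficient dimension reduction

Throughout this section, the kernel and bandwidth are as in Theorem 2.

### 5.1 Model 1. Inverse regression with an estimated dimension

Let the law be fixed and satisfy M.1, M.2 and A.1–A.3, with $\beta_0$ of rank $d_0$. Suppose that the first $d_0$ directions of SIR, SAVE or PFC estimate the row space of $\beta_0$ at rate $n^{-1/2}$. Keep the first $\hat d$ directions, where $\hat d$ is any moment-based choice with $\Pr(\hat d\ge d_0)\to1$.

Then $\Delta(\hat\beta)=O_P(n^{-1/2})$, so $\mathcal C_n$ has limiting coverage $1-\alpha$ for $\eta(x_0)$. Neither $\hat d$ nor the extra directions need to converge. By (3), the coverage is also correct given $\hat d=d$, for each $d$ whose probability stays bounded away from zero.

### 5.2 Model 2. Forward regression with a weak signal

Let $X$ be nonsingular Gaussian and
$$
Y=a\,g(\beta_0X)+\varepsilon,\qquad a\in[0,1],\quad \beta_0\in\mathbb R^{1\times p}.
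$$
Assume that $g\in C^2$, that $g''$ is bounded and that $\gamma_0=Eg'(\beta_0X)\ne0$. The error is centered and independent of $X$, with a density and a finite third absolute moment. Let $\hat b$ be the least squares slope, let $\hat\beta=\hat b^T/\|\hat b\|$, and take $q=2$ and a nonrandom bandwidth. We claim that
$$
\sup_{0\le a\le1}\big|\Pr{}_a\{\eta(x_0)\in\mathcal C_n\}-(1-\alpha)\big|\longrightarrow0 . \tag{6}
$$

It suffices to consider convergent sequences of values of $a$. Along such a sequence, M.1 holds because translation is continuous in $L^1$, and M.2 holds by Proposition 6. The Gaussian form of $X$ given $\beta X$ yields A.1–A.3 for all unit vectors $\beta$, with $a_n$ a constant multiple of $a$.

By Stein's identity, $\hat b=a\gamma_0\beta_0^T+O_P(n^{-1/2})$. Projecting onto the orthogonal complement of $\hat b$ gives
$$
a|\gamma_0|\,\Delta(\hat\beta)\le\|\hat b-a\gamma_0\beta_0^T\|=O_P(n^{-1/2}).
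$$
Theorem 2 now gives (6). The supremum includes $a=O(n^{-1/2})$, where $\hat\beta$ is inconsistent for $p\ge2$.

### 5.3 Model 3. Small bandwidths

Theorem 2 does not need the condition $nh^2\to\infty$ of [4]. For general $\sqrt n$-consistent estimators, that condition cannot simply be dropped.

Let $X\sim N(0,I_2)$, $\beta_0=(1,0)$ and $Y=\beta_0X+\varepsilon$, with an independent standard normal error. Take $x_0=0$ and the uniform kernel, with $nh\to\infty$ and $nh^2\to0$. Let $\beta_1$ be $\beta_0$ rotated by the angle $n^{-1/2}$. Then $\theta(\beta_0)=\theta(\beta_1)=0$.

The two windows meet in a parallelogram of area $4h^2/\sin(n^{-1/2})=o(h)$. By the bivariate Lyapunov theorem, applied as in Section 6.2, the two statistics $\hat\eta/\hat s$ converge to independent standard normals. Choosing the direction with the larger statistic gives a $\sqrt n$-consistent estimator whose statistic has limiting distribution function $\Phi^2$.

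## 6 Appendix

### 6.1 Proof of Theorem 1

Let $Q$ be the law of $T$ under $P$, and let $\Sigma$ be its covariance matrix. By M.2, $\Sigma$ is nonsingular. Write $\varphi$ for the $N(0,\Sigma)$ density.

We need a one-sided local limit theorem for triangular arrays. The method is classical (see [20]), and we give the proof in the form required here.

**Proposition 7.** *Let $Q_n\to Q$ in total variation on $\mathbb G$, with $\|s\|^2$ uniformly integrable under $\{Q_n\}$. Let $Q_n$ have mean $\mu_n$, and let $m=m_n\to\infty$. Then, for some $\epsilon_n\to0$,*
$$
Q_n^{*m}(ds)\ \ge\ m^{-k/2}\Big\{\varphi\Big(\frac{s-m\mu_n}{\sqrt m}\Big)-\epsilon_n\Big\}_+\lambda(ds).
$$

**Proof.** In this proof, hats denote Fourier transforms on $\Gamma=[-\pi,\pi]^{k_1}\times\mathbb R^{k_2}$. By M.2 there is a measure $F\le Q^{*r}$ with bounded density and mass $b\in(0,1)$. Put $F_n=F\wedge Q_n^{*r}$ and $R_n=Q_n^{*r}-F_n$. Then $F_n\to F$ in total variation, so its mass $b_n$ tends to $b$.

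With $j=\lfloor m/r\rfloor$, define
$$
\nu_n=Q_n^{*(m-rj)}*\sum_{l=2}^j\binom jlF_n^{*l}*R_n^{*(j-l)}\ \le\ Q_n^{*m}.
$$
The mass omitted is at most $(j+1)(1-b_n)^{j-1}$, and
$$
|\hat\nu_n|\le j^2|\hat F_n|^2\big(|\hat F_n|+1-b_n\big)^{j-2}.
$$

By Plancherel's theorem, $\int_\Gamma|\hat F_n|^2$ is bounded. By the Riemann–Lebesgue lemma, there is a $\rho$ such that $|\hat F_n(u)|+1-b_n\le1-b/2$ for $\|u\|>\rho$ and large $n$. Hence the integral of $|\hat\nu_n|$ over $\|u\|>\rho$ is exponentially small in $m$.

On $\|u\|\le\rho$ we may replace $\hat\nu_n$ by $\hat Q_n^m$, with an exponentially small error. For any $\rho_0>0$, the contribution of $\rho_0\le\|u\|\le\rho$ is also exponentially small. This follows from M.2 and the uniform convergence $\hat Q_n\to\hat Q$.

Finally, uniform integrability gives
$$
e^{-iu^T\mu_n}\hat Q_n(u)=1-\tfrac12u^T\Sigma_nu+o(\|u\|^2)
$$
uniformly in $n$, where $\Sigma_n\to\Sigma$. So $|\hat Q_n(u)|\le e^{-c'\|u\|^2}$ on $\|u\|\le\rho_0$ for some $c'>0$, if $\rho_0$ is small and $n$ is large. Substitute $u=v/\sqrt m$ in the inversion formula and use dominated convergence. This gives
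$$
\sup_{s\in\mathbb G}\Big|m^{k/2}\frac{d\nu_n}{d\lambda}(s)-\varphi\Big(\frac{s-m\mu_n}{\sqrt m}\Big)\Big|\to0 . \qquad\blacksquare
$$

**Reduction to finitely many windows.** Approximate the graph of $A_n$ by a finite union of Borel rectangles, with error at most $n^{-2}$ under the laws of both $(S_n,Z_1)$ and $(S_n,Z_1')$. By exchangeability, this changes each of $\mathcal D(\hat A)$ and $\mathcal D'(\hat A)$ with probability at most $1/n$. It also preserves $P_n(\hat A)\to0$ in probability.

Choose $\tau_n\to0$ with $\Pr\{P_n(\hat A)>\tau_n\}\to0$, and replace every window of probability above $\tau_n$ by the empty set. We may thus assume that $A_n(\cdot)$ takes finitely many values, all in $\mathcal A_n=\{A:P_n(A)\le\tau_n\}$.

**The law of the moments given one window.** Fix $A\in\mathcal A_n$. Let $\mu$ be the mean of $T$ under $P_n$. Let $Q_A$ and $\mu_A$ be its law and mean under $P_n(\cdot\mid A^c)$. Let $N$ be the number of observations in $A$.

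Given $\mathcal D(A)$, the sum $S_n$ equals $\sum_iT(Z_i)1_A(Z_i)$ plus a variable with law $Q_A^{*(n-N)}$. Its conditional mean is therefore $n\mu+\sqrt n\,R_A$, where
$$
R_A=n^{-1/2}\sum_{i=1}^n\big[\{T(Z_i)-\mu_A\}1_A(Z_i)-(\mu-\mu_A)\big].
$$
The summands are centered, because $E[(T-\mu_A)1_{A^c}]=0$. By M.1, uniformly in $A\in\mathcal A_n$,
$$
E\|R_A\|^2\le E\big[\|T-\mu_A\|^21_A\big]\to0,\qquad E(N/n)\le\tau_n\to0. \tag{7}
$$

Along any sequence of sets $A\in\mathcal A_n$, the laws $Q_A$ satisfy the hypotheses of Proposition 7. Its conclusion therefore holds uniformly over $A\in\mathcal A_n$ and $n/2\le m\le n$.

Combine this with (7) and the fact that $\sup_z|t^k\varphi(t(z-v))-\varphi(z)|\to0$ as $t\to1$ and $v\to0$. We obtain one sequence $\epsilon_n\to0$ with the following property. For each $A\in\mathcal A_n$ there is a set $\mathcal G_A$ of values of $\mathcal D(A)$, of probability at least $1-\epsilon_n$, on which
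$$
\Pr\{S_n\in ds\mid\mathcal D(A)\}\ \ge\ g_n(s)\lambda(ds),\qquad
g_n(s)=n^{-k/2}\Big\{\varphi\Big(\frac{s-n\mu}{\sqrt n}\Big)-\epsilon_n\Big\}_+ . \tag{8}
$$
The function $g_n$ does not depend on $A$. Riemann sums over bounded sets show that $\liminf\int g_n\,d\lambda\ge1$.

**A common minorant.** Taking $A=\emptyset$ in (8) shows that the law of $S_n$ dominates $g_n\lambda$. Let $\Lambda_A$ be the law of $\mathcal D(A)$ restricted to $\mathcal G_A$. The laws of $(S_n,\mathcal D(A))$ and $(S_n,\mathcal D'(A))$ then both dominate $g_n\lambda\otimes\Lambda_A$.

Restrict these inequalities to $\{s:A_n(s)=A\}$ and sum over the finitely many windows. The two laws in the theorem dominate a common measure of mass at least $(1-\epsilon_n)\int g_n\,d\lambda$. Their total variation distance therefore tends to zero. $\blacksquare$

### 6.2 Proof of Theorem 2

**Nonrandom reductions.** Take any nonrandom sequence $(\beta,h)$ with $\beta\in\mathcal B$, $nh^d\to\infty$ and $nh^{d+2q}\to0$. Passing to subsequences, we may assume that $d$ is constant. Put $U_i=K_i\{Y_i-\theta(\beta)\}$ and $v_n=EU_1^2$.

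A change of variables, A.1 and A.2 give
$$
EK_1\asymp h^d,\qquad EK_1^2\asymp h^d,\qquad v_n\asymp h^d,\qquad E|U_1|^{2+\delta}=O(h^d).
$$
A Taylor expansion of $\{\xi_\beta-\theta(\beta)\}f_\beta$ at $\beta x_0$, together with K.1, gives $EU_1=O(h^{d+q})$. Hence $nEU_1=o(\sqrt{nv_n})$.

The Lyapunov ratio is $O\{(nh^d)^{-\delta/2}\}$. Consequently
$$
\frac{\sum_iU_i}{\sqrt{nv_n}}\overset{D}{\longrightarrow}N(0,1),\qquad
\frac{\sum_iU_i^2}{nv_n}\overset{P}{\longrightarrow}1,\qquad
\frac{\sum_iK_i}{nEK_1}\overset{P}{\longrightarrow}1 .
$$
In particular, $\hat\eta-\theta(\beta)=\sum_iU_i/\sum_iK_i=o_P(1)$. By the triangle inequality,
$$
\Big|\Big\{\sum_iK_i^2(Y_i-\hat\eta)^2\Big\}^{1/2}-\Big\{\sum_iU_i^2\Big\}^{1/2}\Big|
\le|\hat\eta-\theta(\beta)|\Big\{\sum_iK_i^2\Big\}^{1/2}=o_P(\sqrt{nv_n}).
$$
So $\{\hat\eta-\theta(\beta)\}/\hat s$ converges to $N(0,1)$ in Kolmogorov distance. Also $\Pr(nh^d\hat s^2\ge c')\to1$, for a constant $c'>0$ that does not depend on the sequence.

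**Moment-based reductions.** Choose $\epsilon_n\to0$ so that, with probability tending to one, $(\hat\beta,\hat h)$ lies in
$$
\{(\beta,h):\ \beta\in\mathcal B,\ nh^d\ge1/\epsilon_n,\ nh^{d+2q}\le\epsilon_n\}.
$$
The two conclusions above hold along every sequence from these sets, hence uniformly over them. They therefore hold conditionally on $S_n$, in probability, when (1) is computed from $\mathcal D'(\hat A)$.

By A.1, the window (2) has probability $O_P(\hat h^{\hat d})=o_P(1)$. Theorem 1 transfers both conclusions to $\mathcal D(\hat A)$. This proves (3), and shows that $1/\hat s=O_P(\sqrt{n\hat h^{\hat d}})$.

**The true regression function.** For any reduction $\beta$,
$$
\|\beta_0(X-x_0)\|\le\|\beta(X-x_0)\|+\Delta(\beta)\|X-x_0\| .
$$
Since $\Delta(\beta)\le1$, condition A.3 gives
$$
|\xi_\beta(w)-\eta(x_0)|\le C'a_n\{\|w-\beta x_0\|+\Delta(\beta)\}
$$
for $\beta\in\mathcal B$ and almost every $w$ near $\beta x_0$. By continuity, $|\theta(\beta)-\eta(x_0)|\le C'a_n\Delta(\beta)$. Thus $\{\theta(\hat\beta)-\eta(x_0)\}/\hat s=o_P(1)$, which proves the second assertion. $\blacksquare$

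### 6.3 Proof of Theorem 3

We condition on $\mathbb X$ and integrate over it at the end. The $Y_i$ are then independent with densities $e^{-V_i}$. Write $H=BB^T$, where $B$ has orthonormal columns, and put $S=B^T\mathbb Y$. Knowing $S$ is equivalent to knowing $H\mathbb Y$.

Let $\psi$ be the vector with coordinates $V_i'(Y_i)$. By L.1,
$$
e^{-V_i(y-t)}\ge e^{-V_i(y)}\,e^{tV_i'(y)-Lt^2/2}.
$$
Integrating over $y$ gives
$$
Ee^{t\psi_i}\le e^{Lt^2/2},\qquad t\in\mathbb R. \tag{9}
$$
In particular, $\psi$ has moments of all orders. Together with $|V_i''|\le L$, this justifies the integrations by parts below.

For a nonrandom set $J\subset\{1,\dots,n\}$, let $\delta_J(S)$ be the total variation distance between the conditional law of $\mathbb Y_J$ given $S$ and its unconditional law. The key step is a bound for almost every value of $S$, which will allow $J$ to be chosen afterwards.

**Proposition 8.** *If $\ell_J=\sum_{i\in J}H_{ii}\le1/2$, then almost surely*
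$$
\delta_J(S)\le\sqrt{C_P}\,\Big\{\tfrac32\,E\big(\|(H\psi)_J\|^2\mid S\big)^{1/2}+\tfrac12\sqrt{L\ell_J}\Big\}.
$$

**Proof.** *The likelihood ratio.* Let $B_J$ consist of the rows of $B$ indexed by $J$. Since $\|H_{JJ}\|\le\ell_J\le1/2$, the matrix
$$
M=B_{J^c}^TB_{J^c}=\mathrm{Id}-B_J^TB_J
$$
is invertible. Hence $W=B_{J^c}^T\mathbb Y_{J^c}$ has a positive density $g$. Let $f_S$ be the density of $S$. Given $S=s$, the law of $\mathbb Y_J$ has density
$$
r_s(y)=g(s-B_J^Ty)/f_S(s)
$$
with respect to its unconditional law $\mu_J$.

For smooth, compactly supported $\phi$, integration by parts gives $E\{\psi_{J^c}\phi(W)\}=B_{J^c}E\nabla\phi(W)$. Multiplying by $M^{-1}B_{J^c}^T$ shows that $\nabla g=-\rho g$ in the weak sense, where
$$
\rho(W)=E(M^{-1}B_{J^c}^T\psi_{J^c}\mid W)=E(M^{-1}B_{J^c}^T\psi_{J^c}\mid S,\mathbb Y_J). \tag{10}
$$
The second equality holds because $\mathbb Y_J$ is independent of $\mathbb Y_{J^c}$.

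Since $E\|\rho(W)\|^2<\infty$, the function $\sqrt g$ belongs to the Sobolev space $W^{1,2}$. For almost every $s$, therefore, $\sqrt{r_s}$ is locally in $W^{1,2}$, with gradient $\frac12B_J\rho(s-B_J^Ty)\sqrt{r_s(y)}$.

*The Poincaré inequality.* The inequality in L.2 passes to the product measure $\mu_J$ with the same constant. It extends to Sobolev functions by truncation and smoothing. The standard bound of total variation in terms of the Hellinger affinity then gives
$$
\delta_J(s)^2\le1-\Big(\int\sqrt{r_s}\,d\mu_J\Big)^2=\operatorname{var}_{\mu_J}\sqrt{r_s}
\le\frac{C_P}4E\big(\|B_J\rho(W)\|^2\mid S=s\big).
$$
Now $B_JM^{-1}B_{J^c}^T=(\mathrm{Id}-H_{JJ})^{-1}H_{JJ^c}$, and the inverse has norm at most $2$. By (10) and Jensen's inequality,
$$
\delta_J(S)^2\le C_P\,E\big(\|H_{JJ^c}\psi_{J^c}\|^2\mid S\big).
$$
Define $u,v\ge0$ by $u^2=E(\|(H\psi)_J\|^2\mid S)$ and $v^2=E(\|H_{JJ}\psi_J\|^2\mid S)$. Since $H_{JJ^c}\psi_{J^c}=(H\psi)_J-H_{JJ}\psi_J$, we get
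$$
\delta_J(S)\le\sqrt{C_P}\,(u+v). \tag{11}
$$

*Integration by parts with $S$ held fixed.* It remains to bound $v$. Let $G$ be the $n\times n$ matrix obtained by padding $H_{JJ}$ with zeros, and put $D=(\mathrm{Id}-H)G^2$.

Because $B^TD=0$, the vector field $\phi(B^Ty)D\psi(y)$ has divergence $\phi(B^Ty)\sum_iD_{ii}V_i''(y_i)$ for any test function $\phi$. Integrating by parts gives
$$
E(\psi^TD\psi\mid S)=E\Big\{\sum_iD_{ii}V_i''(Y_i)\ \Big|\ S\Big\}.
$$
The diagonal of $D$ equals that of $G^2-G^3$, and $0\preceq G^2-G^3\preceq G/4$. The right-hand side is thus at most $L\ell_J/4$.

On the other hand, since $\|G\|\le1/2$,
$$
\psi^TD\psi=\|G\psi\|^2-(H\psi)^TG^2\psi\ \ge\ \|G\psi\|^2-\tfrac12\|(H\psi)_J\|\,\|G\psi\| .
$$
The conditional Cauchy–Schwarz inequality yields $v^2\le uv/2+L\ell_J/4$. Hence $v\le u/2+\sqrt{L\ell_J}/2$, and (11) completes the proof. $\blacksquare$

**Choosing the window.** Replace $I$ by the empty set whenever $\hat\ell>\ell$. This accounts for the term $\Pr(\hat\ell>\ell)$ in (4). There are finitely many sets $J$, and $I$ is a function of $S$, so Proposition 8 may be applied with $J=I$. Taking expectations gives
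$$
E\,\delta_I(S)\le\sqrt{C_P}\,\Big\{\tfrac32\big(E\|(H\psi)_I\|^2\big)^{1/2}+\tfrac12\sqrt{L\ell}\Big\}. \tag{12}
$$

Put $U_i=(H\psi)_i$ and $\tau_i=\Pr(i\in I)$. Indices with $H_{ii}\tau_i=0$ contribute nothing and may be ignored. Since $\sum_jH_{ij}^2=H_{ii}$, inequality (9) gives $Ee^{tU_i}\le e^{LH_{ii}t^2/2}$. Averaging over $t\sim N(0,1/(2LH_{ii}))$ yields
$$
E\exp\{U_i^2/(4LH_{ii})\}\le\sqrt2 .
$$
By Jensen's inequality conditionally on $\{i\in I\}$,
$$
E(U_i^2\,1_{i\in I})\le4LH_{ii}\,\tau_i\log(e/\tau_i).
$$

The function $\tau\log(e/\tau)$ is concave and increasing on $[0,1]$. Also $\sum_iH_{ii}\le k$ and $\sum_iH_{ii}\tau_i\le\ell$. Therefore
$$
E\|(H\psi)_I\|^2\le4L\,\ell\log(ek/\ell).
$$
Substituting in (12) proves (4). $\blacksquare$

### 6.4 Proof of Corollary 4

By (5), there are numbers $\ell_n$ with $\Pr(\hat\ell>\ell_n)\to0$ and $\ell_n\log(ek/\ell_n)\to0$. By Theorem 3 we may replace $\mathbb Y_I$ with $\mathbb Y_I'$. We then condition on $(\mathbb X,H\mathbb Y)$, which fixes the weights.

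Let $\varepsilon_i=Y_i'-\eta(X_i)$ have variance $\sigma_i^2$. Condition L.2, applied to $\varepsilon_i$ and $\varepsilon_i^2$, gives $\sigma_i^2\le C_P$ and $E\varepsilon_i^4\le5C_P^2$. The identities $E\{\varepsilon_iV_i'(Y_i')\}=1$ and $EV_i'(Y_i')^2=EV_i''(Y_i')$ give $\sigma_i^2\ge1/L$.

Put $\omega_i=K_i^2/\sum_jK_j^2$ and $v=\sum_i\omega_i\sigma_i^2$. Since $\max_i\omega_i\to0$,
$$
\frac{\sum_iK_i\varepsilon_i}{(v\sum_iK_i^2)^{1/2}}\overset{D}{\longrightarrow}N(0,1),\qquad \sum_i\omega_i\varepsilon_i^2=v+o_P(1).
$$

Use the inner product with weights $\omega_i$ on $\mathbb R^I$. Then $\sum_i\omega_i(Y_i'-\hat\eta)^2$ is at least the squared distance from $\varepsilon$ to the span of the vectors $(1)_i$ and $(\eta(X_i))_i$. The projection of $\varepsilon$ onto this span has expected squared norm at most $2C_P\max_i\omega_i$. Hence $\sum_i\omega_i(Y_i'-\hat\eta)^2\ge v-o_P(1)$.

It follows that $|\hat\eta-\bar\eta|/\hat s$ is at most $1+o_P(1)$ times the absolute value of an asymptotically standard normal variable. $\blacksquare$

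### 6.5 Proof of Proposition 5

Let $W=\mathbb X\hat\beta^T\in\mathbb R^n$ be the vector of reduced predictors. We use the standard Gaussian bounds
$$
\|n^{-1}\mathbb X^T\mathbb X-I_p\|=O_P(\sqrt{p/n}),\qquad \max_i\big|\|X_i\|^2/p-1\big|=o_P(1).
$$
They give $\|W\|^2/n=1+O_P(\sqrt{p/n})$ and $\max_i|nH_{ii}/p-1|=o_P(1)$. Also $\|\mathbb Y\|^2/n\to1$ and
$$
W^T\mathbb Y=\|\mathbb X^T\mathbb Y\|=\{1+o_P(1)\}\sqrt{np},
$$
because $\|\mathbb X^T\mathbb Y\|^2/\|\mathbb Y\|^2\sim\chi_p^2$.

For an orthogonal $n\times n$ matrix $O$, the map $(\mathbb X,\mathbb Y)\mapsto(O\mathbb X,O\mathbb Y)$ preserves the law and sends $(W,\mathbb Y)$ to $(OW,O\mathbb Y)$. The Gram–Schmidt frame of $(W,\mathbb Y)$ is therefore uniform and independent of their Gram matrix. Realize it as the Gram–Schmidt frame of two independent $N(0,I_n)$ vectors $\zeta,\zeta'$, independent of that matrix. Then
$$
W=b_n\zeta,\qquad \mathbb Y=c_n\zeta'+\rho_nW,
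$$
where $\zeta'$ is independent of $W$, $b_n=1+O_P(\sqrt{p/n})$, $c_n=1+o_P(1)$, and
$$
\rho_n=\frac{W^T\mathbb Y-c_nW^T\zeta'}{\|W\|^2}=\{1+o_P(1)\}\sqrt{p/n}.
$$

The window consists of the indices with $\zeta_i\in b_n^{-1}[w_n-h_n,w_n+h_n]$. The hypotheses imply $w_n^2=O(\log n)$, so $(b_n-1)(1+w_n^2)=o_P(1)$. This interval thus has normal probability $\{1+o_P(1)\}\tau_n$.

By the relative Vapnik–Chervonenkis inequality, with probability tending to one, every interval of probability $\tau$ contains $n\tau+O(\sqrt{n\tau\log n}+\log n)$ of the $\zeta_i$. Hence $|I|=\{1+o_P(1)\}n\tau_n$, which gives the formula for $\hat\ell$.

Within the window, $|W_i-w_n|\le h_n\le1$. The sample variance of $\mathbb Y_I$ therefore tends to one, that is, $|I|\hat s^2\to1$. Finally,
$$
|I|^{1/2}\hat\eta=c_n|I|^{-1/2}\sum_{i\in I}\zeta_i'+\rho_n|I|^{1/2}\{w_n+O(h_n)\}.
$$
Given $W$, the normalized sum is standard normal. This proves the second formula. $\blacksquare$

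### 6.6 Proof of Proposition 6

Let $r_j$ be the length of $t_j$. The partial derivatives of $t_j$, taken over all points, span $\mathbb R^{r_j}$. Otherwise a nontrivial combination of its components would be constant.

Some maximal minor of the Jacobian of $(u_1,\dots,u_{r_j})\mapsto\sum_lt_j(u_l)$ is therefore a nonzero polynomial. The map is a submersion almost everywhere, so it sends absolutely continuous laws to absolutely continuous laws.

Take $r=\sum_jr_j$. With positive probability, exactly $r_j$ of the first $r$ observations fall in $C_j$ for every $j$. Given this event, $S_r$ has a density with respect to $\lambda$. This proves the first part of M.2.

If $|Ee^{iu^TT}|=1$, then $u^TT$ lies almost surely in one coset of $2\pi\mathbb Z$. A nonconstant polynomial of $U$ has no atoms given $Z\in C_j$, so the coordinates of $u$ that multiply the $t_j$ vanish. Then $u^TT$ equals $0$ on $C_m$ and $u_j$ on $C_j$ for $j<m$. Hence $u_j\in2\pi\mathbb Z\cap[-\pi,\pi]$, and $u=0$. $\blacksquare$
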